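\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bF}{\bm F}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\BC}{{\tt BoostConv}}
\newcommand{\hP}{\widehat\Pi}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}

\title{Deflation and Locking in Periodic Residual Recombination:\\
How Large Must the BoostConv Window Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\BC{} is used to compute unstable steady states with an existing iterative solver, but its convergence theory only covers solvers that already converge. It is natural to expect that a window slightly larger than the number $d$ of unstable modes is all that the method needs. We examine this expectation for the periodic form of the algorithm, in which one secant pair is sampled and one correction is applied every $p\ge2$ steps.

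The expectation is correct for long periods. Consider a generic iteration matrix whose dominant mode is oscillatory, or whose first stable mode is real. If $p$ is large and the rejection threshold lies in a spectral gap that we identify, robust \BC{} with window $d+1$ converges locally, from all but a small fraction of the initial directions, at nearly the rate of the first stable mode.

The expectation is false in general. On affine problems of dimension $N+1$, plain \BC{} with window $N$ is, generically, a power iteration for a cosquare matrix. Consequently, for all $p,N\ge2$ there is an open set of problems with a single unstable pair, on almost all of which it diverges from almost every initial guess. The robust variant does the same once its threshold is small enough. Finally, for symmetric positive semidefinite iteration matrices, an explicit window and a small threshold give convergence from every nearby initial guess.
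\end{abstract}

\section{Introduction}

Steady states of discretized evolution equations are solutions of large nonlinear systems
\begin{equation}\label{eq:F}
\bF(x)=0,\qquad \bF:\R^n\to\R^n .
\end{equation}
Often the only available tool is a time-marching code or another iteration of the form
\begin{equation}\label{eq:base}
x_{k+1}=x_k+Br_k,\qquad r_k=-\bF(x_k).
\end{equation}
Near a solution $x_*$ with Jacobian $J$, the residuals of \eqref{eq:base} are propagated by $M=I-JB$. The states of interest in stability analysis are those for which $M$ has $d\ge1$ eigenvalues outside the unit circle, and \eqref{eq:base} moves away from them.

The \BC{} algorithm of Citro, Luchini, Giannetti, and Auteri \cite{CLGA} addresses this difficulty by correcting $r_k$ with a least squares combination of $N$ stored secant pairs. Citro and Palitta \cite{CP} identified it as an Anderson-type method, added a test that rejects nearly dependent pairs, and proved local convergence of the resulting \emph{robust} variant. As they point out, their hypotheses force \eqref{eq:base} to converge by itself. The stabilization of a diverging iteration, which is the purpose of the method, is left open.

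Two classical results suggest what the answer should be. The recursive projection method of Shroff and Keller \cite{SK} stabilizes \eqref{eq:base} with a basis of the unstable invariant subspace. Vector extrapolation of order $d$, applied after a long run of a linear iteration, removes the $d$ dominant modes \cite{Sidi}. Both point to a \emph{mode-counting rule}: a window slightly larger than $d$ should suffice. However, \BC{} neither computes an invariant subspace nor restarts. Its history is produced by its own earlier corrections, so neither result applies.

The theory of Anderson acceleration \cite{WN} does not settle the matter either. Its convergence theorems mostly concern contractions \cite{TK,LZ}, and the estimates of \cite{PR} for noncontractive maps depend on the gain achieved at each step. The divergence examples in \cite{QLD} are nonlinear and concern particular starting points. Alternating variants are analyzed in \cite{Pasini,FLS,HL}, but these store all consecutive differences, including those between two corrections. The noncontractive bound in \cite[Theorem 4]{HL} also asks for a real spectrum on one side of $1$, which excludes a saddle.

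In this paper we determine whether the mode-counting rule holds for \BC{} activated every $p\ge2$ steps, as described in \cite[Section 2.2]{CP}. The algorithm is not modified in any way. We obtain three results.
\begin{itemize}
\item \emph{For long periods, a window $d+1$ suffices} (Theorem~\ref{thm:deflation}). This holds for generic $M$ whose dominant eigenvalue is nonreal or whose first stable eigenvalue is real, for nonlinear $\bF$, in any dimension, and for most nearby initial guesses. The rejection threshold must lie in a gap determined by the spectrum. Nonnormality then makes the rejection test freeze the history near the unstable subspace.
\item \emph{For a fixed period, no window depending only on $d$ suffices} (Theorems~\ref{thm:cosquare} and~\ref{thm:diverge}). We solve the plain iteration exactly for almost every affine problem of dimension $N+1$. For each $N\ge2$ this gives an open set of matrices with one unstable pair, and with the other modes damped as strongly as we like, on almost all of which almost every initial guess leads to divergence. The robust variant diverges too if its threshold is small enough, depending on the initial guess. The same can happen when \eqref{eq:base} converges.
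\item \emph{For symmetric positive semidefinite $M$, an explicit window suffices} (Theorem~\ref{thm:sym}). This holds for every $p\ge2$, every sufficiently small threshold, and every nearby initial guess.
\end{itemize}
To our knowledge, the first and third are the first convergence theorems for \BC{} at a nonnormal oscillatory instability and at a saddle, respectively, that need no definiteness of $JB$ and no change to the algorithm. All statements are in exact arithmetic with no stopping tolerance. The case $p=1$ is not covered.

Section~\ref{sec:back} recalls the algorithm and reduces it to a recursion between consecutive calls. The three results are proved in sections~\ref{sec:defl}, \ref{sec:lock}, and~\ref{sec:sym}. Section~\ref{sec:ex} works out a divergent run by hand, and section~\ref{sec:concl} lists what remains open.

\section{Background material}\label{sec:back}
Norms are Euclidean, and $U_\varepsilon$ is the closed ball of radius $\varepsilon$ about $x_*$. We use the regularity hypothesis of \cite{CP} throughout, but we do not ask $B$ to approximate $J^{-1}$.

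\begin{assumption}\label{ass:F}
The map $\bF$ is differentiable near a zero $x_*$, the matrices $J=\bF'(x_*)$ and $B$ are nonsingular, and $\|\bF'(x)-J\|\le L\|x-x_*\|$ near $x_*$.
\end{assumption}

\subsection{Periodic BoostConv}
Fix a period $p\ge2$ and a window $N\ge1$. The iteration is $x_{k+1}=x_k+B\xi_k$, with $\xi_k=r_k$ unless $k=ip$ for some $i\ge1$. We refer to step $k=ip$ as the $i$th \emph{call}. At this call the candidate columns are
\begin{equation}\label{eq:cand}
v_i=r_{k-1}-r_k,\qquad w_i=\xi_{k-1}+r_k-r_{k-1}.
\end{equation}
The history consists of matrices $V_{i-1}$ and $W_{i-1}$, which are initially empty. Let $\widetilde V_{i-1}$ and $\widetilde W_{i-1}$ be the same matrices, with the oldest column removed if there are already $N$ columns. \emph{Robust} \BC{} with threshold $\tau\in(0,1)$ accepts the candidates if
\begin{equation}\label{eq:test}
\operatorname{dist}\bigl(v_i,\Range(\widetilde V_{i-1})\bigr)>\tau\|v_i\|,
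\end{equation}
and then sets $V_i=[\widetilde V_{i-1},v_i]$ and $W_i=[\widetilde W_{i-1},w_i]$. Otherwise it rejects them and keeps $V_i=V_{i-1}$ and $W_i=W_{i-1}$. \emph{Plain} \BC{} accepts every candidate. In both variants
\[
\xi_k=r_k+W_ic_i,\qquad c_i=V_i^\dagger r_k .
\]

This is \cite[Algorithm 3.1]{CP}, executed at the active steps only. Note that \eqref{eq:cand} uses two consecutive residuals. An implementation that takes differences across a whole period is a different algorithm.

We need one fact from \cite[Lemma 3.6]{CP}, which follows from \eqref{eq:test} alone. In the robust variant, the matrix $V_i$ with normalized columns has Frobenius condition number at most
\begin{equation}\label{eq:kappa}
N^{3/2}\tau^{-1}(1+\tau^{-1})^{N-1}.
\end{equation}

\subsection{The recursion between two calls}
We set
\[
A=JB,\qquad M=I-A,\qquad K=M^{p-1},\qquad C=AK ,
\]
so that $K-C=M^p$. Let $P_i$ be the orthogonal projector onto $\Range(V_i)$. Put $\bar x_0=x_0$ and $u_0=y_0=r_0$, and for $i\ge1$ put
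\begin{equation}\label{eq:y}
\bar x_i=x_{ip-1},\qquad u_i=r_{ip-1},\qquad y_i=(I-P_i)r_{ip}=(I-P_i)(u_i-v_i).
\end{equation}
Thus $y_i$ is the least squares residual at the $i$th call.

\begin{lemma}\label{lem:rec}
If $\bF$ is affine, both variants satisfy $r_{ip+l}=M^ly_i$ for $1\le l\le p$, and
\begin{equation}\label{eq:lin}
u_{i+1}=Ky_i,\qquad v_{i+1}=Cy_i,\qquad y_{i+1}=(I-P_{i+1})M^py_i .
\end{equation}
For general $\bF$ and the robust variant, fix $p,N,\tau$ and $\eta>0$. There are $\varepsilon,c>0$ such that, if $\bar x_0,\dots,\bar x_i\in U_\varepsilon$, then the iterates from $\bar x_i$ to $x_{(i+1)p}$ lie within $c\|u_i\|$ of $x_*$, and
\begin{equation}\label{eq:pert}
\|u_{i+1}-Ky_i\|\le\eta\|u_i\|,\qquad \|v_{i+1}-Cy_i\|\le\eta\|u_i\| .
\end{equation}
\end{lemma}

\begin{proof}
Since $p\ge2$, the step before a call is unmodified, so $v_j+w_j=u_j$. Write $c_{ij}$ for the entry of $c_i$ that multiplies $v_j$. Then
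\[
r_{ip}=y_i+\sum_jc_{ij}v_j,\qquad \xi_{ip}=y_i+\sum_jc_{ij}u_j ,
\]
with empty sums for $i=0$. In the affine case $r_{k+1}=r_k-A\xi_k$ and $v_j=Au_j$. Hence $r_{ip+1}=My_i$, and the first assertions follow.

In general $\|r_k\|$ is comparable to $\|x_k-x_*\|$ near $x_*$. A step between points at distance $\cO(\varepsilon)$ from $x_*$ satisfies $r_{k+1}=r_k-A\xi_k+\cO(\varepsilon\|\xi_k\|)$. Thus $v_j=Au_j+\cO(\varepsilon\|u_j\|)$ and $\|u_j\|=\cO(\|v_j\|)$ for $1\le j\le i$. By \eqref{eq:kappa},
\[
\sum_j|c_{ij}|\,\|v_j\|=\cO(\|r_{ip}\|)=\cO(\|u_i\|).
\]
It follows that $\xi_{ip}=\cO(\|u_i\|)$ and $r_{ip+1}=My_i+\cO(\varepsilon\|u_i\|)$. The next $p-1$ steps are unmodified and add errors of the same order. No constant depends on $i$, so it remains to take $\varepsilon$ small.
\end{proof}

\section{The window and the unstable modes}\label{sec:main}
We order the eigenvalues of $M$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. None of them equals $1$.

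\subsection{Deflation for long periods}\label{sec:defl}
Call $m$ a \emph{cut} if $m\in\{0,n\}$ or $|\lambda_m|>|\lambda_{m+1}|$. For a cut $m$, let $\Pi_m$ be the spectral projector of $M$ associated with $\lambda_1,\dots,\lambda_m$, and let $E_m$ be its range. If $m<n$, we denote the next cut by $m'$ and call $\lambda_{m+1},\dots,\lambda_{m'}$ the \emph{block at $m$}. We set
\[
\hP_m=\Pi_{m'}-\Pi_m,\qquad Z_m=E_{m'}\cap E_m^\perp ,
\]
and we let $Q_m$ be the orthogonal projector onto $Z_m$. The spaces $Z_m$ are spanned by real Schur vectors. The maps $\hP_m:Z_m\to\Range(\hP_m)$ and $Q_m:\Range(\hP_m)\to Z_m$ are inverse to each other.

\begin{assumption}\label{ass:gen}
The index $D$ is a cut with $1\le D<n$, and:
\begin{enumerate}
\item[(i)] for each cut $m\le D$, the block at $m$ is one nonzero real eigenvalue or one nonreal pair;
\item[(ii)] for each cut $m<D$ with $\dim Z_m=2$, the operator $Q_mM|_{Z_m}$ is not normal;
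\item[(iii)] for each cut $0<m<D$, we have $Q_0A^{-1}Q_m\ne0$;
\item[(iv)] $\hP_0$ is injective on $Z_D$.
\end{enumerate}
\end{assumption}

Conditions (i)--(iii) can be enforced by an arbitrarily small change of the real Schur form. So can (iv) when $\dim Z_0\ge\dim Z_D$, by changing the first block row. The matrices violating them form a semialgebraic set with empty interior, hence of measure zero. Thus \emph{for almost every $M$, Assumption~\ref{ass:gen} holds at every cut $1\le D<n$ such that $\lambda_1$ is nonreal or $\lambda_{D+1}$ is real}.

Condition (iv) fails for normal matrices. It says that a vector in $Z_D$, although orthogonal to the dominant modes, still excites them. This is what will stop new directions from entering the window.

Put $k_j=|\lambda_j|^{p-1}$. By (i), every sequence of periods tending to infinity has a subsequence along which the limits
\begin{equation}\label{eq:R}
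R_m=\lim C\hP_m/k_{m+1}
\end{equation}
exist for all cuts $m\le D$. We have $R_m=R_m\hP_m$, and on $\Range(\hP_m)$ the map $R_m$ is an invertible real combination of $I$ and $M$. The next two lemmas refer to such a subsequence. A vector is \emph{negligible} if it tends to zero faster than every exponential in $p$.

Let $X=(z_1,\dots,z_j)$ with $j\le D+1$, and let $m$ be the cut with $m<j\le m'$. We call $X$ \emph{regular} if $\Pi_m\spn X=E_m$ and the vectors $\Pi_{m'}z_1,\dots,\Pi_{m'}z_j$ are independent. In that case we define the $j$-dimensional space
\[
\mathcal L(X)=E_m\oplus R_m(\spn X\cap\ker\Pi_m).
\]
It equals $E_j$ when $j$ is a cut.

\begin{lemma}\label{lem:graded}
Let $X=(z_1,\dots,z_j)$ be regular, with $j\le D$. Let $P$ be the orthogonal projector onto the span of the vectors $Cz_l^{(p)}+e_l^{(p)}$, $1\le l\le j$, where $z_l^{(p)}\to z_l$ and $e_l^{(p)}$ is negligible. Then $\Range(P)\to\mathcal L(X)$, and
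\[
(I-P)C/k_{j+1}\to G_X ,
\]
where the matrix $G_X$ is rational in $X$ and depends only on $\spn X$. We have $G_Xz\ne0$ if and only if $(X,z)$ is regular, and then $G_Xz$ spans $\mathcal L(X,z)\cap\mathcal L(X)^\perp$. If $j$ is a cut, then
\begin{equation}\label{eq:G}
G_Xz=Q_jR_j(z-z_X),
\end{equation}
where $z_X\in\spn X$ is determined by $\Pi_jz_X=\Pi_jz$.
\end{lemma}

\begin{proof}
Let $l\le D+1$ and $m<l\le m'$. The eigenvalues of largest modulus of the exterior power $\bigwedge^lM$ correspond to the invariant subspace $\bigwedge^mE_m\wedge\bigwedge^{l-m}\Range(\hP_m)$. Hence $\bigwedge^lC/(k_1\cdots k_l)$ converges to an operator $\Gamma_l$. It is the spectral projection onto that subspace, followed by a nonzero scalar on the first factor and by $\bigwedge^{l-m}R_m$ on the second.

The wedge product of an $l$-tuple is annihilated by $\Gamma_l$ unless $\Pi_m$ maps its span onto $E_m$. If it does, column operations put the last $l-m$ vectors in $\ker\Pi_m$. This shows that the image under $\Gamma_l$ is nonzero exactly for regular tuples, and that it then represents $\mathcal L$ of the tuple.

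Let $\omega_p$ be the wedge product of the $j$ given vectors, divided by $k_1\cdots k_j$. Negligible terms do not affect the limits
\[
\omega_p\to\omega=\Gamma_j(z_1\wedge\dots\wedge z_j)\ne0,\qquad
\omega_p\wedge Cz/k_{j+1}\to\omega'=\Gamma_{j+1}(z_1\wedge\dots\wedge z_j\wedge z).
\]
The vector $(I-P)Cz$ is the contraction of $\omega_p\wedge Cz$ with $\omega_p/\|\omega_p\|^2$. After division by $k_{j+1}$, it therefore converges to the contraction of $\omega'$ with $\omega/\|\omega\|^2$. This limit $g$ is orthogonal to $\mathcal L(X)$ and satisfies $\omega\wedge g=\omega'$. All assertions except \eqref{eq:G} follow.

To obtain \eqref{eq:G}, take $z_l^{(p)}=z_l$ and $e_l^{(p)}=0$. Then $(I-P)Cz=(I-P)C(z-z_X)$ and $C(z-z_X)/k_{j+1}\to R_j(z-z_X)$.
\end{proof}

The lemma identifies the limiting directions of $y_0,\dots,y_D$. Put $H=A^{-1}-I$, so that $CH=M^p$. For $y\in\R^n$ define
\[
b_0=y,\qquad X_j=(b_0,\dots,b_{j-1}),\qquad b_j=G_{X_j}Hb_{j-1}\quad(1\le j\le D).
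\]
We call $y$ \emph{admissible} if all the $X_j$ are regular, all the $b_j$ are nonzero, and $G_{X_D}H$ is injective on $Z_D$.

\begin{lemma}\label{lem:adm}
Under Assumption~\ref{ass:gen}, almost every $y$ is admissible, whatever the limits \eqref{eq:R} are.
\end{lemma}

\begin{proof}
Admissibility is the nonvanishing of finitely many rational functions of $y$, so it suffices to construct one admissible vector. We choose its spectral components block by block. For $j\ge1$, Lemma~\ref{lem:graded} gives $b_j\in Z_m$, where $m\le j<m'$. For a cut $m$, the vectors $b_1,\dots,b_{m-1}$ and the regularity of $X_1,\dots,X_m$ depend only on $\Pi_my$. Later choices therefore do not disturb earlier ones.

We use two facts about a nonreal block at $m<D$. First, $H$ has no real eigenvector in $\Range(\hP_m)$. Second, $T_m=Q_mR_m|_{Z_m}$ is an invertible real combination of $I$ and $Q_mM|_{Z_m}$, so by (ii) it is not skew-symmetric. Hence $z^TT_mz\ne0$ for all but at most two lines in $Z_m$.

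\emph{The first block.} Choose $w=\hP_0y\ne0$, so that $X_1$ is regular. If the block is real, let $h$ span $Z_0$. If it is nonreal, let $h=T_0w$. In the latter case $(y,Hy)$ is regular, $b_1$ spans $Z_0\cap h^\perp$, and $X_2$ is regular provided $w^TT_0w\ne0$. Moreover $h^THb_1\ne0$, because $b_1$ is not an eigenvector of $H$. In both cases, by (iii) and after excluding finitely many lines for $w$ in the nonreal case, we have
\begin{equation}\label{eq:h}
Q_mH^Th\ne0\qquad\text{for all cuts }0<m<D .
\end{equation}

\emph{The induction hypothesis.} Let $m\le D$ be a positive cut. Suppose that $\Pi_my$ has been chosen so that $X_1,\dots,X_m$ are regular and, if $m\ge2$,
\begin{equation}\label{eq:star}
h^THb_{m-1}\ne0 .
\end{equation}
Counting dimensions in each block shows that $b_1,\dots,b_{m-1}$ span $E_m\cap h^\perp$. Let $w=\hP_my$ be the next component. With $X=X_m$ we obtain
\begin{equation}\label{eq:red}
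\hP_m(z-z_X)=\hP_mz-t(z)w,\qquad t(z)=\frac{h^T\Pi_mz}{h^T\Pi_my}.
\end{equation}
Take $z=Hb_{m-1}$. If $m\ge2$, the right-hand side is $-t(z)w$, and $t(z)\ne0$ by \eqref{eq:star}. If $m=1$, it is $(H-\frac{\lambda_1}{1-\lambda_1}I)w$. In either case \eqref{eq:G} shows that $w\mapsto b_m$ is a linear bijection onto $Z_m$. We can thus prescribe the direction $z=b_m/\|b_m\|$ while taking $w$ arbitrarily small.

\emph{The step for $m<D$.} By \eqref{eq:red}, the tuple $X_{m+1}$ is regular for small $w$. If the block is real, \eqref{eq:h} gives \eqref{eq:star} at $m+1$.

If the block is nonreal, then $\hP_mz$ and $H\hP_mz$ are independent. By \eqref{eq:red}, the tuple $(X_{m+1},Hz)$ is regular for small $w$, so $b_{m+1}\ne0$. As $w\to0$, the line through $b_{m+1}$ tends to the line through a unit vector $z'\in Z_m$ orthogonal to $T_mz$. Choose $z$ so that $z^TT_mz\ne0$ and $h^THz'\ne0$. By \eqref{eq:h}, this excludes finitely many lines. Then $z$ and $z'$ are independent. For small $w$, it follows that $X_{m+2}$ is regular and that \eqref{eq:star} holds at $m+2$.

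\emph{The step for $m=D$.} At $w=0$ we have $G_{X_D}H=Q_DR_DH$, which is injective on $Z_D$ since $\lambda_{D+1}\ne0$. Injectivity persists for small $w\ne0$, and then also $b_D\ne0$.
\end{proof}

We can now state the first main result. It shows that, for long periods, the threshold $\tau$ determines how many modes are removed, as long as the window has room for them.

\begin{theorem}\label{thm:deflation}
Let Assumptions~\ref{ass:F} and~\ref{ass:gen} hold, and let $N\ge D+1$ and $\delta\in(0,1)$. There is $\alpha\in(0,1)$ with the following property. Whenever $p\ge2$ and $\tau$ satisfy
\begin{equation}\label{eq:gap}
\alpha^{-1}\left|\frac{\lambda_{D+1}}{\lambda_1}\right|^p\le\tau\le\alpha\left|\frac{\lambda_D}{\lambda_1}\right|^p,
\end{equation}
there are $\varepsilon>0$ and a subset $\Omega$ of the unit sphere, of normalized measure at least $1-\delta$, such that the following holds if $r_0/\|r_0\|\in\Omega$. As long as the iterates stay in $U_\varepsilon$, robust \BC{} accepts the first $D$ candidates, rejects all later ones, and satisfies
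\begin{equation}\label{eq:rate}
\bigl(e^{-\delta}|\lambda_{D+1}|\bigr)^p\le\frac{\|y_{i+1}\|}{\|y_i\|}\le\bigl(e^{\delta}|\lambda_{D+1}|\bigr)^p\qquad(i\ge D).
\end{equation}
If $e^\delta|\lambda_{D+1}|<1$ and $x_0$ is close enough to $x_*$, the iterates stay in $U_\varepsilon$ and
\[
\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le e^\delta|\lambda_{D+1}| .
\]
If $e^{-\delta}|\lambda_{D+1}|>1$, they leave $U_\varepsilon$.
\end{theorem}

\begin{proof}
Fix $a>\log|\lambda_1/\lambda_{D+1}|$. We prove the statements on acceptance and rejection, and \eqref{eq:rate}, together with
\begin{equation}\label{eq:uy}
\|u_i\|\le e^{ap}\|y_i\|\qquad(i\ge0).
\end{equation}
The last two assertions of the theorem follow from these and Lemma~\ref{lem:rec}.

Suppose that no $\alpha$ works. Then there are failing pairs $(p,\tau)$ for a sequence $\alpha\to0$. By \eqref{eq:gap},
\begin{equation}\label{eq:lim}
p\to\infty,\qquad \tau k_1/k_D\to0,\qquad \tau k_1/k_{D+1}\to\infty .
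\end{equation}
Pass to a subsequence for which \eqref{eq:R} holds. By Lemma~\ref{lem:adm}, there is a compact set $\Omega$ of admissible unit vectors of measure at least $1-\delta$. For each pair, take $\varepsilon$ from Lemma~\ref{lem:rec} with $\eta=e^{-p^2}$, and take a failing run with initial direction in $\Omega$. After a further extraction, these directions converge to some $y\in\Omega$. We show that the runs do not fail for large $p$. Below, $\asymp$ denotes equality up to positive factors bounded above and below independently of $p$ and $i$.

Whenever \eqref{eq:uy} holds, the errors in \eqref{eq:pert}, divided by $\|y_i\|$, are negligible uniformly in $i$. In particular, $\|u_{i+1}\|$ and $\|v_{i+1}\|$ are then $\cO(k_1\|y_i\|)$.

\emph{The first $D$ calls.} Let $j<D$. Assume that $v_1,\dots,v_j$ were accepted, and that for $l\le j$ we have \eqref{eq:uy} and $y_l/\|y_l\|\to b_l/\|b_l\|$. This is true for $j=0$. Since $X_{j+1}$ is regular,
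\[
\|(I-P_j)v_{j+1}\|\asymp k_{j+1}\|y_j\| .
\]
This follows from \eqref{eq:R} if $j=0$, and from Lemma~\ref{lem:graded} otherwise. By \eqref{eq:lim}, the candidate $v_{j+1}$ is accepted, and no column is removed. Lemma~\ref{lem:graded} and \eqref{eq:y} now give
\[
\frac{y_{j+1}}{k_{j+2}\|y_j\|}\to\frac{G_{X_{j+1}}Hb_j}{\|b_j\|}=\frac{b_{j+1}}{\|b_j\|}\ne0 .
\]
This also yields \eqref{eq:uy} at $j+1$, and completes the induction.

\emph{The later calls.} By Lemma~\ref{lem:graded}, $(I-P_D)C/k_{D+1}\to G=G_{X_D}$, and $\Range(G)\subset Z_D$. By admissibility and (iv), there are $\gamma>0$ and a closed cone $\mathcal K$, containing $Z_D\setminus\{0\}$ in its interior, such that
\[
\|GHz\|\ge\gamma\|z\|,\qquad\|\hP_0z\|\ge\gamma\|z\|\qquad(z\in\mathcal K).
\]
Assume that $V_i=V_D$, that $0\ne y_i\in\mathcal K$, and that \eqref{eq:uy} holds at $i$. This is true for $i=D$ and large $p$. The bound on $\hP_0$ gives $\|v_{i+1}\|\asymp k_1\|y_i\|$, whereas
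\[
\|(I-P_D)v_{i+1}\|=\cO(k_{D+1}\|y_i\|).
\]
Since $D<N$, the test \eqref{eq:test} is made against all of $V_D$. By \eqref{eq:lim}, the candidate is rejected. Therefore
\[
y_{i+1}=k_{D+1}\bigl(GHy_i+o(1)\|y_i\|\bigr),
\]
uniformly in $i$. For large $p$, independently of $i$, it follows that $y_{i+1}\in\mathcal K$, that $\|y_{i+1}\|\asymp k_{D+1}\|y_i\|$, and that \eqref{eq:uy} holds at $i+1$. This proves \eqref{eq:rate} for large $p$, a contradiction.
\end{proof}

\begin{remark}
Taking $D=d$ at a hyperbolic steady state gives the mode-counting rule with $N=d+1$. The proof shows that $\Range(V_d)$ approaches the unstable subspace, so the algorithm becomes a recursive projection method in the spirit of \cite{SK} without any eigenvalue computation. For a single unstable pair, \eqref{eq:gap} holds for every fixed $\tau\le\alpha$ and all large $p$. If instead $\tau$ satisfies \eqref{eq:gap} for a cut $D<d$ obeying Assumption~\ref{ass:gen}, and $\delta$ is small, the method fails to stabilize for every $N>D$. A value such as $\tau=10^{-10}$ is covered only when the period is long enough to damp mode $D+1$ by at least that factor relative to mode $1$.
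\end{remark}

\subsection{Locking for a fixed period}\label{sec:lock}
We now keep $p$ fixed and let the window slide. In this section $\bF$ is affine. By \eqref{eq:lin}, the plain variant satisfies
\begin{equation}\label{eq:semi}
y_{i+1}=(I-P_{i+1})Ky_i,\qquad y_i^TCy_j=0\quad\text{for }0<i-j\le N .
\end{equation}
When $n=N+1$, these orthogonality relations determine the direction of each new vector. They can be solved in terms of the \emph{cosquare}
\[
S=C^{-T}C .
\]
The algebra used for this is that of helices of semiorthogonal bases of a nonsymmetric bilinear form \cite{Gor}. The cosquare plays a similar role in the palindromic QR algorithm \cite{Sch}.

\begin{theorem}\label{thm:cosquare}
Let $p,N\ge2$ and $n=N+1$. For almost every $M\in\R^{n\times n}$, the following holds for almost every $r_0$. In plain \BC{}, all $y_i$ are nonzero, all $V_i$ have full column rank, and
\begin{equation}\label{eq:helix}
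y_{i+n}\ \text{ is parallel to }\ Sy_i\qquad(i\ge0).
\end{equation}
Suppose in addition that $S$ has a simple real eigenvalue of strictly largest modulus, with unit eigenvector $z$. Then
\begin{equation}\label{eq:rho}
\lim_{i\to\infty}\frac{\|y_{i+1}\|}{\|y_i\|}=\rho_*:=|z^TM^pz| .
\end{equation}
In that case, for robust \BC{} with the same data and small $\tau$, the sequence $\|y_i\|$ is eventually geometric, and its ratio tends to $\rho_*$ as $\tau\to0$.
\end{theorem}

\begin{proof}
We may assume that $C$ is nonsingular. Define $s_i=y_i$ for $0\le i\le N$, and $s_{i+n}=Ss_i$. Consider the conditions
\begin{equation}\label{eq:cond}
s_j^TCs_j\ne0\quad(0\le j\le N),\qquad s_{i+1}^TKs_i\ne0\quad(i\ge N).
\end{equation}

\emph{Step 1: these conditions imply \eqref{eq:helix}.} From $C^TS=C$ we get
\[
(Sx)^TCx'=x'^TCx\quad\text{for all }x,x',\qquad\text{and hence}\qquad (Sx)^TC(Sx)=x^TCx .
\]
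Thus $s_j^TCs_j\ne0$ for all $j$. Suppose that $y_j$ is a nonzero multiple of $s_j$ for $j\le i+N$. By \eqref{eq:semi}, the matrix $(y_j^TCy_l)_{i\le j,l\le i+N}$ is triangular with nonzero diagonal. These $n$ vectors are therefore independent, and $V_{i+n}=C[y_{i+1},\dots,y_{i+N}]$ has rank $n-1$. For $i<j\le i+N$,
\[
(Sy_i)^TCy_j=y_j^TCy_i=0 .
\]
So $s_{i+n}$ spans the orthogonal complement of $\Range(V_{i+n})$. The projection of $Ky_{i+N}$ onto this line is $y_{i+n}$, and it is nonzero by \eqref{eq:cond}.

\emph{Step 2: the conditions hold almost everywhere.} They ask that countably many rational functions of $(M,r_0)$ be nonzero, so one example suffices. We use diagonal matrices with entries in $(0,1)$, for which $C$ is positive definite and $S=I$.

Suppose that in dimension $m\le N$ we have an example with $y_0,\dots,y_{m-1}\ne0$. This is trivial for $m=1$. These vectors are $C$-orthogonal, so they form a basis, and the least squares coefficients of the first $m$ calls are unique. By \eqref{eq:semi}, they define polynomials $\pi_j$ with $y_j=\pi_j(M)r_0$ and $\pi_j(1)=1$, for $j\le m$. Write $A^{-1}y_0=\sum_{j<m}\beta_jy_j$, and set
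\[
\chi(t)=1-(1-t)\sum_{j<m}\beta_j\pi_j(t).
\]
As $\pi_m(1)=\chi(1)=1$, there is $t\in(0,1)$ with $\pi_m(t)\chi(t)\ne0$. Append $t$ to the diagonal of $M$, and append a small entry $\epsilon\ne0$ to $r_0$.

The coefficients of $\pi_0,\dots,\pi_m$ depend continuously on $\epsilon$. Hence $y_0,\dots,y_{m-1}$ remain nonzero, and the last entry of $y_m$ is $\epsilon(\pi_m(t)+o(1))\ne0$. Adjust the $\beta_j$ by $o(1)$ so that the first $m$ entries of $y_0-A\sum_{j<m}\beta_jy_j$ still vanish. Its last entry is then $\epsilon(\chi(t)+o(1))$. Multiplying this vector by $y_m^TK$ and using \eqref{eq:semi}, we get
\[
y_m^TKy_0=\epsilon^2t^{p-1}\bigl(\pi_m(t)\chi(t)+o(1)\bigr)\ne0 .
\]
By induction there is an example in dimension $N+1$ with $y_0,\dots,y_N\ne0$ and $y_0^TKy_N\ne0$. In it, the sequence $s_i$ has period $n$, and $s_{j+1}^TKs_j=\|y_{j+1}\|^2$ for $j<N$. So \eqref{eq:cond} holds.

\emph{Step 3: generic $y_j$ avoid a given hyperplane.} Fix $j\le N$. For diagonal $M$, the entries of $y_j$ are rational functions of the data, and by Step~2 one of them is not identically zero. By symmetry under permutations, none is. Choose diagonal data satisfying \eqref{eq:cond} for which $y_j$ has no zero entry. Changing signs of entries of $r_0$ changes the same signs in $y_j$. Hence there are $n$ initial residuals whose vectors $y_j$ are independent.

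Their determinant is rational in $M$, so it is nonzero for almost every $M\in\R^{n\times n}$. For such $M$ and any $\ell\ne0$, the rational function $r_0\mapsto\ell^Ty_j$ is not identically zero. It is therefore nonzero almost everywhere.

\emph{Step 4: the limits.} Apply Step~3 to the dominant left eigenvector of $S$. By \eqref{eq:helix}, the lines through $y_i$ converge to the line through $z$. Write $\hat y_i=y_i/\|y_i\|$. By \eqref{eq:lin},
\[
\|y_{i+1}\|/\|y_i\|=\hat y_{i+1}^TM^p\hat y_i ,
\]
which proves \eqref{eq:rho}.

The robust run agrees with the plain run until its first rejection, say at call $i+1$. A rejection does occur, because $N\ge2$ and consecutive candidates become parallel in the limit. Since every $V_j$ in the plain run has full rank, $i\to\infty$ as $\tau\to0$. For small $\tau$, therefore, $V_{i+1}=V_i$ has rank $n-1$, and \eqref{eq:lin} gives
\[
y_{i+1}=(\hat y_i^TM^p\hat y_i)\,y_i .
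\]
The next candidate is a multiple of the one just rejected, so it is rejected too, and this repeats forever. The ratio $|\hat y_i^TM^p\hat y_i|$ tends to $\rho_*$ as $\tau\to0$.
\end{proof}

The eigenvalues of $S$ measure the asymmetry of $C$ and are unrelated to the stability of $M$. A strongly damped symmetric block of $M$ contributes only the eigenvalue $1$. The whole window can thus collapse onto one direction in a nonnormal block, a behavior that we call \emph{locking}. It leads to the second main result.

\begin{theorem}\label{thm:diverge}
Let $p,N\ge2$ and $q\in(0,1)$. Consider the following classes of matrices of order $N+1$:
\begin{enumerate}
\item[(a)] those with one nonreal pair outside the unit circle and $N-1$ eigenvalues of modulus less than $q$;
\item[(b)] those with distinct eigenvalues in $(0,1)$.
\end{enumerate}
Each class contains a nonempty open set such that, for almost every $M$ in it and almost every initial guess, plain \BC{} with period $p$ and window $N$ diverges geometrically on the affine problem. Robust \BC{} diverges for all $\tau$ below a positive number depending on $M$ and $r_0$.

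In \textup{(a)}, the unstable pair can be placed arbitrarily close to any $\lambda,\bar\lambda$ with
\begin{equation}\label{eq:hopf}
|\lambda|^{p-1}\,|\Imag\lambda|>|1-\lambda| .
\end{equation}
\end{theorem}

\begin{proof}
Having a simple, real, strictly dominant eigenvalue of $S$ with $\rho_*>1$ is an open condition on $M$. By Theorem~\ref{thm:cosquare}, one matrix in each class suffices. Take $M=M_0\oplus\Delta$, where $M_0$ has order $2$ and $\Delta$ is diagonal, with distinct entries in $(0,q)$ that are not eigenvalues of $M_0$. With the obvious notation, $S=S_0\oplus I$ and $\det S_0=1$.

If $\operatorname{tr}S_0<-2$, then $S$ has a simple dominant eigenvalue $\mu<-1$, whose unit eigenvector $z$ lies in the first block. From $Cz=\mu C^Tz$ we get $z^TCz=0$. If also $K_0=\kappa I+\beta C_0$ with real $\kappa$ and $\beta$, then
\[
\rho_*=|z^T(K-C)z|=|\kappa| .
\]

For (a), let $\lambda$ satisfy \eqref{eq:hopf}, which implies $|\lambda|>1$. An example is $\lambda=1+\mathrm ib$ with $b\ne0$. Put $\zeta=(1-\lambda)\lambda^{p-1}$. After a small change of $\lambda$, we may assume that $\Imag\zeta\ne0$. Let
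\[
M_0=\begin{bmatrix}\Real\lambda&-s\Imag\lambda\\ s^{-1}\Imag\lambda&\Real\lambda\end{bmatrix}.
\]
The matrix $C_0$ has the same form with $\zeta$ in place of $\lambda$. Hence
\[
\operatorname{tr}S_0=\frac{2(\Real\zeta)^2-(s^2+s^{-2})(\Imag\zeta)^2}{|\zeta|^2},
\]
which is less than $-2$ precisely when
\begin{equation}\label{eq:s}
|s-s^{-1}|\,|\Imag\zeta|>2\,|\Real\zeta| .
\end{equation}
Choose such an $s$. There are real $\kappa,\beta$ with $\lambda^{p-1}=\kappa+\beta\zeta$. Multiplying by $\bar\zeta$ and taking imaginary parts gives
\begin{equation}\label{eq:kap}
|\kappa|=\frac{|\lambda|^{2p-2}|\Imag\lambda|}{|\Imag\zeta|}\ge\frac{|\lambda|^{p-1}|\Imag\lambda|}{|1-\lambda|}>1 .
\end{equation}

For (b), let $M_0$ be upper triangular, with distinct diagonal entries $t_1,t_2\in(0,1)$ and off-diagonal entry $s$. Put $\zeta_j=(1-t_j)t_j^{p-1}$. If $\zeta_1\ne\zeta_2$, then
\[
\kappa=\frac{(t_1t_2)^{p-1}(t_1-t_2)}{\zeta_2-\zeta_1},\qquad
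\operatorname{tr}S_0=2-\frac{s^2(\zeta_1-\zeta_2)^2}{\zeta_1\zeta_2(t_1-t_2)^2}.
\]
The function $(1-t)t^{p-1}$ is not injective on $(0,1)$. We can therefore make $\zeta_2-\zeta_1$ small and nonzero while $t_1,t_2$ stay near two distinct interior points, so that $|\kappa|>1$. It remains to take $s$ large.
\end{proof}

\begin{remark}
The examples in (a) need not be extreme. For $\lambda=1+\mathrm ib$ and $b\to0$, the instability is arbitrarily weak, and \eqref{eq:s} allows $s$ arbitrarily close to $1$. Every nonreal unstable $\lambda$ satisfies \eqref{eq:hopf} for large $p$.

In (b), write $A=X\Lambda X^{-1}$ with $\Lambda$ diagonal. Then $J=X\Lambda X^T$ and $B=(XX^T)^{-1}$ are both symmetric positive definite. Periodic \BC{} can therefore destroy the convergence of a preconditioned Richardson iteration, for any window $N\ge2$.

The divergence is asymptotic, and the residual may first decrease substantially.
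\end{remark}

Theorem~\ref{thm:diverge} concerns dimension $N+1$ and small thresholds. On an open set of initial guesses, locking occurs without either restriction.

\begin{proposition}\label{prop:lock}
Let $\bF$ be affine and $n\ge2$ be arbitrary. Suppose that $M$ has a simple pair $\lambda,\bar\lambda$ satisfying \eqref{eq:hopf}, and that its other eigenvalues lie in the closed unit disc. Suppose also that $z^TCz=0$ for some unit vector $z\in E_2$. Then, for every $N\ge2$ and $\tau\in(0,1)$, robust \BC{} diverges for all $r_0$ in an open cone containing $z$.
\end{proposition}

\begin{proof}
Since $z^TCz=0$, the invertible map $C|_{E_2}$ is not scalar. So $K=\kappa I+\beta C$ on $E_2$, with $|\kappa|>1$ by \eqref{eq:kap}. Let $T=(I-P_1)M^p$, where $P_1$ projects onto the line through $Cr_0$.

For $r_0=z$, the matrix $T$ maps $E_2$ onto the line through $z$, satisfies $Tz=\kappa z$, and agrees with $M^p$ modulo $E_2$. Thus $\kappa$ is a simple, strictly dominant eigenvalue of $T$. Now $T$ depends continuously on $r_0$. For $r_0$ close enough to $z$, the vectors $T^ir_0$ therefore grow geometrically and stay within any prescribed angle of $\pm z$. By induction, all candidates after the first are rejected and $y_i=T^ir_0$.
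\end{proof}

In a suitable orthonormal basis, $M|_{E_2}$ has the form $M_0$ used in case (a), and a vector $z$ as in the proposition exists under \eqref{eq:s}. If this block is not normal and $\arg\lambda/\pi$ is irrational, \eqref{eq:s} holds for infinitely many $p$. Hence the exceptional set in Theorem~\ref{thm:deflation} cannot in general be taken to have measure zero.

\subsection{Symmetric iteration matrices}\label{sec:sym}
When $M$ is symmetric, Assumption~\ref{ass:gen} fails and the cosquare is trivial, so neither of the previous mechanisms operates. However, \eqref{eq:semi} is now an orthogonality relation for a quadratic form with only $d$ negative directions. This limits how often the residual can grow.

\begin{theorem}\label{thm:sym}
Let Assumption~\ref{ass:F} hold, and let $M$ be symmetric positive semidefinite with $d\ge1$ eigenvalues larger than $1$. For $p\ge2$ put
\[
\theta=\max\Bigl\{0,\ \max_j\lambda_j^{p-1}\bigl(p-(p-1)\lambda_j\bigr)\Bigr\}.
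\]
Then $\theta<1$. Let $N\ge d$ and $\rho\in(0,1)$ satisfy
\begin{equation}\label{eq:window}
\lambda_1^{(p-1)d}\,\theta^{N+1-d}<\rho^{N+1}.
\end{equation}
There is $\tau_0>0$ such that, for each $\tau\in(0,\tau_0]$, there are $\varepsilon,c>0$ for which robust \BC{} satisfies
\[
\|x_k-x_*\|\le c\,\rho^{k/p}\|x_0-x_*\|\qquad\text{for all }x_0\in U_\varepsilon\text{ and }k\ge0 .
\]
\end{theorem}

\begin{proof}
On $[0,\infty)$, the function $t^{p-1}(p-(p-1)t)$ attains its maximum $1$ only at $t=1$. Hence $\theta<1$, and
\begin{equation}\label{eq:KC}
K+(p-1)C\preceq\theta I .
\end{equation}
Choose $\theta'\in(\theta,1)$ for which \eqref{eq:window} still holds, and put $\nu=(\theta'-\theta)/(p-1)$.

We use Lemma~\ref{lem:rec} with a small $\eta$, and write $\omega=\tau+\sqrt\eta$. Implied constants below do not depend on $\tau$, $\eta$, or $i$. Define
\[
a_i=\max\{\|y_i\|,\sqrt\eta\,\|u_i\|\},\qquad z_i=y_i/a_i .
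\]
If $a_i=0$, the solution has been reached. Otherwise $\|z_i\|\le1$ and, while \eqref{eq:pert} applies,
\begin{equation}\label{eq:z}
u_{i+1}/a_i=Kz_i+\cO(\omega),\qquad v_{i+1}/a_i=Cz_i+\cO(\omega).
\end{equation}
Call $i$ \emph{negative} if $z_i^TCz_i<-\nu$. Set $g_i=\lambda_1^{p-1}$ for negative $i$, and $g_i=\theta'$ otherwise. By \eqref{eq:KC}, we have $z_i^TKz_i\le g_i$ in both cases.

\emph{Growth over one period.} Whether or not $v_{i+1}$ is accepted, $\|(I-P_{i+1})v_{i+1}\|\le\tau\|v_{i+1}\|$. If $a_{i+1}=\|y_{i+1}\|$, then \eqref{eq:y} and \eqref{eq:z} give
\[
a_{i+1}/a_i=z_{i+1}^TKz_i+\cO(\omega).
\]
Otherwise $a_{i+1}/a_i=\cO(\omega)$. Since $K\succeq0$, the Cauchy--Schwarz inequality yields in both cases
\begin{equation}\label{eq:step}
a_{i+1}/a_i\le(1+\cO(\omega))\sqrt{g_ig_{i+1}} .
\end{equation}

\emph{Negative indices are rare.} Suppose that $v_{i+1}$ is rejected. Since $y_i\perp\Range(V_i)$, we have $|z_i^Tv_{i+1}|\le\tau\|v_{i+1}\|$, and so $z_i^TCz_i=\cO(\omega)$. For small $\omega$, the candidate $v_{i+1}$ is therefore accepted whenever $i$ is negative. It is then a column of $V_j$ for $i<j\le i+N$, which gives $z_j^TCz_i=\cO(\omega)$ for these $j$.

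If $N+1$ consecutive indices contained $d+1$ negative ones, the corresponding symmetric matrix $(z_j^TCz_l)$ would have diagonal entries below $-\nu$ and off-diagonal entries $\cO(\omega)$. For small $\omega$ it would be negative definite. This is impossible, because $C$ has exactly $d$ negative eigenvalues.

Thus every product of $N+1$ consecutive $g_i$ is at most $\lambda_1^{(p-1)d}(\theta')^{N+1-d}$. By \eqref{eq:step}, there is $\omega_0\in(0,1)$ such that $a_i=\cO(\rho^ia_0)$ whenever $\omega\le\omega_0$. Take $\tau_0=\sqrt\eta=\omega_0/2$. Since $\|u_i\|\le a_i/\sqrt\eta$, an induction with Lemma~\ref{lem:rec} shows that \eqref{eq:pert} applies for all $i$ if $x_0$ is close enough to $x_*$. The same lemma bounds the intermediate iterates.
\end{proof}

\begin{remark}
Consider explicit Euler for a gradient system, so that $J$ is symmetric and $B=\Delta t\,I$, with $\Delta t\,J\preceq I$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $-J$, and let $T=(p-1)\Delta t$. Then
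\[
\lambda_1^{p-1}\le e^{T\sigma_1},\qquad \theta\le\max\Bigl\{0,\ \max_je^{T\sigma_j}(1-T\sigma_j)\Bigr\}.
\]
The inner maximum is attained at $\sigma_d$ or $\sigma_{d+1}$. A sufficient window can therefore be computed from $d$, $T$, $\sigma_1$, $\sigma_d$, and $\sigma_{d+1}$ alone. It does not involve the dimension, the stiffness, or the time step.
\end{remark}

\section{A worked example}\label{sec:ex}
The following run can be checked by hand. Take $p=N=2$, $r_0=(1,0,1)^T$, and
\[
M=\begin{bmatrix}1&-1&0\\ \frac14&1&0\\0&0&\frac12\end{bmatrix},\qquad
C=\frac14\begin{bmatrix}1&4&0\\-1&1&0\\0&0&1\end{bmatrix},\qquad
S=\begin{bmatrix}0&1&0\\-1&-3&0\\0&0&1\end{bmatrix}.
\]
The eigenvalues of $M$ are $1\pm\mathrm i/2$ and $1/2$, so the window equals the number of unstable modes. Table~\ref{tab} lists vectors $s_i$ parallel to the $y_i$ of plain \BC{}. From $i=3$ on, each is obtained by applying $S$ to the vector three rows above.

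\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\hline
$i$&$s_i^T$&$\|y_i\|/\|y_{i-1}\|$\\
\hline
0&$(1,0,1)$&\\
1&$(7,8,1)$&0.63\\
2&$(-1,19,20)$&0.67\\
3&$(0,-1,1)$&0.22\\
4&$(8,-31,1)$&0.87\\
5&$(19,-56,20)$&1.19\\
6&$(-1,3,1)$&1.06\\
7&$(-31,85,1)$&1.19\\
8&$(-56,149,20)$&1.24\\
\hline
\end{tabular}
\caption{Directions and growth factors, rounded to two decimals, of the least squares residuals.}\label{tab}
\end{table}

The conditions \eqref{eq:cond} hold for this run. For the first indices this is a direct computation. For $i\ge4$, the entries $(a,b,c)$ of $s_i$ satisfy $ab<0$, $|b|\ge2|a|$, and $|b|>|c|$. These inequalities are preserved by $S$, and they imply $s_{i+1}^TMs_i\ne0$.

The dominant eigenvalue of $S$ is $-(3+\sqrt5)/2$. The two planar eigenvectors have irrational slopes, so each $s_i$ has a nonzero dominant component. On the leading block, $K=\frac54I-C$. The growth factors therefore converge to $\rho_*=5/4$. The least squares residual falls by a factor of about twelve and then diverges, asymptotically at the rate $|\lambda_1|^2$ per period of the uncorrected iteration.

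\section{Conclusions}\label{sec:concl}
For periodic \BC{}, the number of unstable modes does not by itself determine the window. Under Assumption~\ref{ass:gen}, a long period and a threshold in the gap \eqref{eq:gap} make a window $d+1$ sufficient for most nearby initial guesses. In that regime the rejection test does more than control conditioning, since it keeps the unstable subspace in memory. For a fixed period and a sliding window, the history can instead collapse onto an eigenvector of the cosquare, and one unstable pair can defeat a window as large as $n-1$. For symmetric positive semidefinite $M$, the window \eqref{eq:window} and a small threshold ensure local convergence.

Three questions are not answered here. Our arguments use an unmodified step before each call, so they say nothing about $p=1$. Theorem~\ref{thm:deflation} does not apply at a cut for which $\lambda_1$ is real and $\lambda_{D+1}$ is not. Finally, for $n\gg N$ and very small thresholds, Proposition~\ref{prop:lock} shows that locking occurs on open sets, but we do not know how likely it is.

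\end{document}
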